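\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\def\Ex{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\col{\mathrm{col}}

\title{Four questions suffice to learn the Bayes classifier\\ with unknown noise rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When label noise rates are unknown, the Bayes classifier is in general identified only for two balanced classes. We show that the restriction to two classes disappears if the learner may choose what annotators are asked. Each example receives one noisy answer to one coarse question about its class, and each question has its own unknown noise matrix. For any number $K\ge4$ of balanced classes with linearly independent distributions, four explicit questions identify the Bayes classifier, and no three do. This follows from a characterization of all identifying sets of questions. We give a learning algorithm, and five questions for which the constant in its excess risk bound is independent of $K$. Adding a noisy ``same class or not'' question identifies the Bayes classifier under arbitrary unknown class probabilities. No anchor points, repeated labels or clean labels are used.
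\end{abstract}

\section{Introduction}

Let $X\in\cX$ be a feature, $Y\in[K]=\{1,\dots,K\}$ its clean label, and $\eta_k(x)=\Pr(Y=k\mid X=x)$. We study how to learn the Bayes classifier
\[
\textstyle f^\star(x)=\argmax_{k\in[K]}\eta_k(x)
\]
when $Y$ is seen only through the responses of annotators whose error rates are unknown.

Known error rates can be corrected for \citep{natarajan}, and unknown ones do no harm when there are two balanced classes \citep{menon,liuguo}. \citet{bakshi} asked whether this extends further and found that it does not. With imbalanced classes, or with $K\ge3$, the Bayes classifier is unidentified even if the class probabilities are known. Consistent multiclass methods therefore rely on something more, usually nearly unambiguous examples, a parametric model, or several independent labels for each example. Appendix~\ref{sec:related} discusses this work and the ideas we borrow.

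The impossibility theorem takes the annotator's task as fixed: name the class. We let the learner divide the examples among a few coarser questions, such as ``which of these groups contains the class?''. Every example is still labeled once, and every new question brings a new unknown noise matrix. Our results are as follows.
\begin{itemize}
\item A set of questions identifies the Bayes classifier if and only if the classes are balanced and the set is \emph{rigid}, a condition that can be checked by linear algebra. The case of one question is the dichotomy of \citet{bakshi}.
\item For every $K\ge4$, the smallest rigid set has exactly \emph{four} questions.
\item A convex program followed by empirical risk minimization (ERM) learns the classifier, and tolerates small departures from instance independence. Its guarantee depends on a spectral gap of the questions. \emph{Five} questions can keep this gap constant as $K$ grows, and four cannot.
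\item One more noisy question, asked about pairs of examples, gives identification without balance and without any knowledge of the class probabilities.
\end{itemize}

\section{Identifiability of the Bayes classifier from coarse questions}

A \emph{question} is a map $\pi_j$ from $[K]$ onto a set of $K_j\ge2$ answers, and its \emph{cells} are the sets of classes that share an answer. A \emph{design} is a list $\pi_1,\dots,\pi_q$ of questions. Each example is assigned one question, independently of $(X,Y)$. The learner sees $X$, the question and a response $Y'$. The noise for each question is instance independent, meaning that it depends only on the true answer:
\begin{equation}\label{eq:ii}
\Pr(Y'=a\mid X=x,\ Y=y,\ \text{question }j)=E_j(a,\pi_j(y)).
\end{equation}
The column-stochastic matrices $E_1,\dots,E_q$ are unknown and unrelated. Let $M_j\in\{0,1\}^{K_j\times K}$ have $(a,y)$ entry one when $\pi_j(y)=a$. The \emph{observed laws} consist of the law of $X$ and the response probabilities $\eta'_j(x)=E_jM_j\eta(x)$.

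A model, that is, a law of $(X,Y)$ together with the $E_j$, is \emph{regular} if
\begin{enumerate}
\item[(R1)] the functions $\eta_1,\dots,\eta_K$ are linearly independent under the law of $X$;
\item[(R2)] every $E_j$ is invertible;
\item[(R3)] $\sum_j(\tr E_j-1)>0$.
\end{enumerate}
Condition (R1) says that all classes occur and have linearly independent feature distributions. It allows $\eta(x)$ to be arbitrarily close to uniform at every $x$. Condition (R3) says that the responses beat guessing in aggregate. For one binary question it is the usual requirement that the two flip rates sum to less than one.

Write $p=\Ex\eta(X)$ for the class probabilities. A design \emph{identifies the Bayes classifier at $p$} if any two regular models with class probabilities $p$ and the same observed laws have the same set $\argmax_k\eta_k(X)$ almost surely. Define
\[
H=\{u\in\reals^K:\one^\top u=0\},\qquad W_j=\ker M_j\subseteq H .
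\]
Thus $W_j$ consists of the changes in the posterior that question $j$ cannot see. The design is \emph{rigid} if the only linear maps $A:H\to H$ with $AW_j\subseteq W_j$ for all $j$ are the multiples of the identity. The next two theorems are proved in Appendices~\ref{sec:char} and~\ref{sec:designs}.

\begin{theorem}[Identifying designs]\label{th:char}
Let $p$ have positive entries. A design identifies the Bayes classifier at $p$ \emph{if and only if} $p=\one/K$ and the design is rigid. In every other case there are counterexamples with all $E_j$ arbitrarily close to the identity.
\end{theorem}

\begin{theorem}[Four questions]\label{th:four}
The least number of questions that identifies the Bayes classifier of $K$ balanced classes is one for $K=2$, three for $K=3$, and \emph{four for every $K\ge4$}. One identifying design is
\begin{equation}\label{eq:four}
\pi_1(y)=\begin{cases}y&y\text{ odd}\\ \text{other}&y\text{ even}\end{cases},\quad
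\pi_2(y)=\begin{cases}y&y\text{ even}\\ \text{other}&y\text{ odd}\end{cases},\quad
\pi_3(y)=\lceil y/2\rceil,\quad \pi_4(y)=\lfloor y/2\rfloor .
\end{equation}
\end{theorem}

Ordinary labeling is the single question $\pi_1(y)=y$. It has $W_1=\{0\}$, so it is rigid exactly when $\dim H=1$, which is why binary problems are special for \citet{bakshi}. A rigid design recovers the classes with their correct names, not merely up to a permutation, and does so without diagonal dominance of the $E_j$.

\subsection{The identifiable case}

Let $K\ge3$. Let $Q_j$ be the orthogonal projection of $\reals^K$ onto $W_j$, so that $P_j=I-Q_j$ averages over the cells of $\pi_j$. Let $\Pi$ be the orthogonal projection onto $H$. The \emph{gap} of the design is
\begin{equation}\label{eq:gap}
\textstyle\lambda=\min\{\cE(A):A=\Pi A\Pi,\ \tr A=0,\ \|A\|_F=1\},\qquad \cE(A)=\sum_j\|P_jAQ_j\|_F^2 .
\end{equation}
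The design is rigid exactly when $\lambda>0$. Put $z(x)=\eta(x)-p$, let $p_{\max}$ and $p_{\min}$ be the extreme entries of $p$, and let $|\cdot|$ be the Euclidean norm. For finite samples we use the following assumptions.
\begin{enumerate}
\item[(A1)] There are column-stochastic $E_j$ with diagonal entries at least $1-\rho>1/2$ such that the actual response probabilities satisfy $\Ex\|\eta_j'(X)-E_jM_j\eta(X)\|_1^2\le\zeta^2$. Under \eqref{eq:ii} we may take $\zeta=0$.
\item[(A2)] The learner has a map $\phi:\cX\to\reals^m$ with $m\ge K$, $|\phi|^2\le m$ and $\Ex\phi\phi^\top\preceq I$, such that $\Gamma=\Ex[z(X)\phi(X)^\top]$ satisfies $\Gamma\Gamma^\top\succeq\gamma^2p_{\max}\Pi$ for some $\gamma>0$.
\end{enumerate}
Assumption (A2) is a quantitative form of (R1). It does not require $\eta$ to be a function of $\phi$.

As in peer loss, we pair each $(X,Y')$ with the response $Y''$ given to the same question on an independent example, and set $v=e_{Y'}-e_{Y''}$, where $e_a$ is a standard basis vector. Each of the two steps below uses $n$ fresh pairs $(X_{ji},v_{ji})$ per question, so $4qn$ examples are labeled in all. Fix a failure probability $\beta\in(0,1)$ and put
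\[
\delta=\sqrt q\,\Big(\zeta+4\sqrt{m\log(4qm/\beta)/n}\Big).
\]

\emph{Step 1: make the questions agree.} Let $\hat C_j=\frac1n\sum_iv_{ji}\phi(X_{ji})^\top$. A \emph{decoder} is a list $B$ of matrices $B_j\in\reals^{K\times K_j}$ with $B_j=\Pi P_jB_j$, and $\|B\|_\col$ is the largest Euclidean norm of their columns. Let $\hat B$ be the decoder in a solution of the convex program
\begin{equation}\label{eq:program}
\min_{B,\ Z\in\reals^{K\times m}}\ \Big(\sum_j\|B_j\hat C_j-P_jZ\|_F^2\Big)^{1/2}+\delta\|B\|_\col
\quad\text{subject to}\quad\sum_j\tr(M_jB_j)\ge\sum_j(K_j-1).
\end{equation}

\emph{Step 2: ERM with the decoded responses.} With $G=\sum_jP_j$ and any class $\cF$ of classifiers, output
\begin{equation}\label{eq:erm}
\hat f\in\argmax_{f\in\cF}\ \sum_{j=1}^q\frac1n\sum_{i=1}^n\big[G^{-1}\hat B_jv_{ji}\big]_{f(X_{ji})}.
\end{equation}
Neither step uses $\rho$, $\gamma$ or $p$. Write $\err(f)=\Pr(f(X)\ne Y)$, and let $s_\cF(n)$ be the largest number of labelings that $\cF$ induces on $n$ points. Appendix~\ref{sec:learning} proves the following bound.

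\begin{theorem}[Learning without the noise rates]\label{th:learn}
Suppose that the design is rigid and that (A1) and (A2) hold. With probability at least $1-\beta$,
\[
\err(\hat f)-\inf_{f\in\cF}\err(f)\le\frac{C}{(1-2\rho)^2}\left[\sqrt{\frac{\log(2s_\cF(n)/\beta)}{n}}+\frac1\gamma\left(\sqrt{\frac{m\log(m/\beta)}{n}}+\zeta\right)\right]+(p_{\max}-p_{\min}),
\]
where $C$ is bounded by a fixed polynomial in $q$ and $1/\lambda$.
\end{theorem}

The last term is zero for balanced classes. The number of classes can enter $C$ only through the gap, and the next theorem, proved in Appendix~\ref{sec:designs}, determines how many questions prevent this.

\begin{theorem}[Five questions for a constant gap]\label{th:five}
Let $K\ge3$.
\begin{enumerate}
\item[(a)] The design \eqref{eq:four} has $\lambda\ge1/(150K^2)$.
\item[(b)] There is an explicit design of five questions with $\lambda\ge c$, for an absolute constant $c>0$.
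\item[(c)] If $K\ge14$, every design of four questions has $\lambda\le(8/(K-13))^{1/6}$.
\end{enumerate}
\end{theorem}

With five questions, $C$ is an absolute constant. The first term in Theorem~\ref{th:learn} is then the usual rate of ERM on clean labels, and the second pays for not knowing the noise. As an example, take balanced classes and $\zeta=0$. Suppose $\phi$ is $\sqrt K$ times the indicator vector of a rough clustering into $K$ equally likely clusters, with each class placing $60\%$ of its mass in a cluster of its own. Then $m=K$ and (A2) holds with $\gamma=1/5$. For fixed $\rho$ and $\beta$, the second term falls below $\epsilon$ after $O(K\log K/\epsilon^2)$ responses, although there are $\Theta(K^2)$ unknown noise rates.

Consistency alone needs no such clustering. On $\cX=\reals^d$, let $\phi_i$ be $2^{-i}$ times the indicator of the $i$th rational box. Then $\Gamma\Gamma^\top$ increases with $m$, and under (R1) it is eventually positive definite on $H$. Let $m$ and a class $\cF$ of histogram rules grow slowly with $n$, and let $\beta\to0$ slowly. For balanced classes satisfying (R1), and (A1) with $\zeta=0$, the error of $\hat f$ then tends to the Bayes error in probability.

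\subsection{The non-identifiable cases}

The two conditions in Theorem~\ref{th:char} fail in different ways. Without rigidity, the observed laws allow distortions of the posterior that move the decision boundaries even for balanced classes. This happens for any nested hierarchy of labels with $K\ge3$, because a chain of subspaces is preserved by every map that is diagonal in an adapted basis. Useful questions must cut across each other.

For a rigid design and known imbalanced $p$, only one number is missing: $z$ is determined up to a positive factor (Lemma~\ref{lem:scale}). No further question about a single example supplies it, but a question about two examples does. A \emph{comparison} shows the annotator two independent examples and asks whether they have the same class. Given both features and labels, the response is ``same'' with probability $a+b$ if the labels agree and $a$ otherwise, where $a$ and $b\ne0$ are unknown.

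\begin{proposition}[Unknown class probabilities]\label{prop:pair}
Add comparisons to a rigid design. If two regular models, with arbitrary and possibly different class probabilities, give the same observed laws and the same law for comparisons, then $\tilde\eta(X)-\one/K=t\,(\eta(X)-\one/K)$ almost surely for some $t>0$. In particular they have the same Bayes classifier.
\end{proposition}

The proof is in Appendix~\ref{sec:char}. It follows that the data also determine whether the classes are balanced, which \citet{bakshi} note cannot be checked from ordinary noisy labels.

\section{Discussion}

The extra knowledge that multiclass learning with noisy labels requires can come from the design of the annotation task. The known relations among four coarse questions determine the centered posterior up to scale, however many classes there are.

The main assumption is that the errors on a question depend only on its true answer, and not on the class within a cell. Theorem~\ref{th:learn} bounds the cost of a violation by a multiple of $\zeta$. Theorem~\ref{th:five}(c) concerns the gap and is not a minimax lower bound on classification risk, so the best sample complexity with four questions remains open. Proposition~\ref{prop:pair} gives identification only, and we have not optimized the constants or run experiments.

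\appendix

\section{Related work}\label{sec:related}

\textbf{Unknown noise rates} are usually identified from the geometry of the clean posterior, through anchor points \citep{liutao}, irreducibility \citep{katz} or sufficient scattering \citep{li}. Each of these requires the posterior to reach the boundary of the simplex. Recent work also draws on structure in the clean distribution \citep{dejuan,bonnet,zhang}. A second route collects three conditionally independent labels for the same example \citep{liucheng}. Apart from balance, Theorem~\ref{th:four} asks only linear independence of the clean distributions, and it uses one response per example. In exchange, it needs control over the questions.

\textbf{Coarse questions} underlie output codes \citep{ecoc}, and \citet{fotakis} study learning from noiseless coarse labels. The closest model we know is that of \citet{yu}, whose coarse labelers have unknown accuracies. They obtain generic identifiability from Kruskal's theorem, using conditionally independent votes on the same example. In our setting no two responses concern the same example. Comparisons as supervision for binary classification are studied by \citet{bao}.

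\textbf{Blind calibration} recovers unknown sensor gains by solving for their inverses, which makes the equations linear \citep{balzano,ling}. Program \eqref{eq:program} takes this idea, and the use of a linear normalization, from that literature. Our gains are full matrices, and there can be many more unknowns than responses.

\textbf{Systems of subspaces} with only scalar endomorphisms are called bricks in representation theory. It is classical that bricks of three subspaces have dimension at most two, while bricks of four exist in all dimensions \citep{gabriel,gelfand}. Our contribution here is the equivalence with identifiability, the realization by partitions of the classes, and the bounds on the gap. The pattern in \eqref{eq:four} resembles the four generators of the partition lattice of \citet{zadori}, though the property needed is different. Theorem~\ref{th:five}(b,c) is a Euclidean analogue of the contrast between amenable and non-amenable representation types \citep{elek,eckert}, which is formulated with dimensions instead of norms. Applying a Cayley expander to the conjugation action, as we do for part (b), is the standard construction of quantum expanders \citep{harrow}.

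\section{Proofs of Theorem~\ref{th:char} and Proposition~\ref{prop:pair}}\label{sec:char}

We use (R1) in the following form: a linear map on $H$ that annihilates $z(X)$ almost surely is zero. Indeed, if $u\in H$ and $u^\top z(X)=0$, then $(u-(u^\top p)\one)^\top\eta(X)=0$. Hence $u$ is a multiple of $\one$, and so $u=0$. Let $H_j=M_jH$, which is the sum-zero subspace of $\reals^{K_j}$.

\subsection{Rigid designs}

\begin{lemma}\label{lem:scale}
A rigid design has $\bigcap_jW_j=\{0\}$. If two regular models have the same observed laws under it, then $\tilde z(X)=tz(X)$ almost surely for some $t>0$. Their class probabilities need not agree.
\end{lemma}

\begin{proof}
If $K=2$, every $W_j$ is zero. If $K\ge3$ and $w\ne0$ lies in every $W_j$, then $ww^\top$ preserves every $W_j$ and is not scalar on $H$. This proves the first claim.

Subtracting means from $E_jM_j\eta=\tilde E_jM_j\tilde\eta$ gives
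\begin{equation}\label{eq:link}
M_j\tilde z(X)=\tilde E_j^{-1}E_jM_jz(X)\qquad\text{for all }j.
\end{equation}
The map $u\mapsto(M_ju)_j$ is injective on $H$. Applying a left inverse to \eqref{eq:link} shows that $\tilde z(X)=Az(X)$ for a linear map $A:H\to H$. By (R1), $M_jA=\tilde E_j^{-1}E_jM_j$ on $H$. Hence $AW_j\subseteq W_j$, and rigidity gives $A=tI$.

It follows that $E_j=t\tilde E_j$ on $H_j$. A column-stochastic matrix preserves $H_j$ and acts as the identity on the one-dimensional quotient. Taking traces on $H_j$ therefore gives $\sum_j(\tr E_j-1)=t\sum_j(\tr\tilde E_j-1)$, and (R3) gives $t>0$.
\end{proof}

When $p=\one/K$, the maximizing coordinates of $\eta$ are those of $z$. The lemma thus proves the ``if'' part of Theorem~\ref{th:char}.

\subsection{The remaining cases}

Suppose that $p\ne\one/K$ or that the design is not rigid. In the first case let $A=I$. Otherwise let $A$ be a non-scalar map on $H$ preserving every $W_j$.

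Let $X$ take values in the simplex, with $\eta(X)=X$. Choose its law to have mean $p$ and compact support in the open simplex, with the support containing a neighborhood of $\one/K$. A small multiple of the uniform law on a small ball about $\one/K$, plus one suitably placed atom, has these properties. Let $E_j=(1-\epsilon)I+\epsilon\one\one^\top/K_j$ for any $\epsilon\in(0,1)$. This model is regular.

Since $A$ preserves $W_j$, there is a map $A_j$ on $H_j$ with $A_jM_j=M_jA$ on $H$. For $s>0$, let $F_j$ be the linear map on $\reals^{K_j}$ that equals $I+sA_j$ on $H_j$ and fixes $M_jp$. Define a second model, with the same law of $X$, by
\[
\tilde\eta=p+(I+sA)z,\qquad\tilde E_j=E_jF_j^{-1}.
\]
We have $\one^\top F_j=\one^\top$, and $F_j\to I$ as $s\to0$. For small $s$, therefore, $\tilde E_j$ is column-stochastic, $\tilde\eta$ takes values in the simplex, and the model is regular. Its class probabilities are $p$. Since $M_j\tilde\eta=F_jM_j\eta$, the observed laws agree. It remains to compare the Bayes classifiers.

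\paragraph{The imbalanced case.} Choose $k,l$ with $p_k>p_l$. At $x=\one/K$ we have $\tilde\eta_l-\tilde\eta_k=s(p_k-p_l)>0$, so $k$ does not maximize $\tilde\eta$ on a neighborhood of this point. That neighborhood contains an open set of positive probability on which $k$ is the unique maximizer of $\eta$.

\paragraph{The balanced case.} Let $\mathcal C_k=\{u\in H:u_k=\max_lu_l\}$, and suppose that $I+sA$ maps every $\mathcal C_k$ into itself. It then preserves the ray $\bigcap_{k\ne l}\mathcal C_k$, which is spanned by $\one/K-e_l$. These $K$ eigenvectors span $H$, and their only linear relation is that they sum to zero. Their eigenvalues must then be equal, contradicting the choice of $A$. So some interior point of some $\mathcal C_k$ is mapped outside $\mathcal C_k$. The same holds on an open cone about that point, and $z(X)$ lies in this cone with positive probability.

Taking $\epsilon$ and then $s$ small makes all the noise matrices arbitrarily close to the identity. This completes the proof of Theorem~\ref{th:char}. \qed

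\subsection{Adding comparisons}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Lemma~\ref{lem:scale} gives $\tilde z=tz$ with $t>0$. Let $h=p-\one/K$ and $\tilde h=\tilde p-\one/K$, which lie in $H$. At features $(x,x')$, the probability of the response ``same'' is
\[
a+b\langle\eta(x),\eta(x')\rangle=(a+b|p|^2)+b\langle h,z(x)+z(x')\rangle+b\langle z(x),z(x')\rangle .
\]
This equals the corresponding expression for the second model. Averaging over both features shows that the constant terms agree. Averaging over $x'$ alone and using (R1) then gives $bh=\tilde bt\tilde h$. The bilinear terms must now agree too. By (R1), $\langle z(X),z(X')\rangle$ is not almost surely zero, so $b=\tilde bt^2$. Hence $\tilde h=th$, and $\tilde\eta-\one/K=\tilde h+\tilde z=t(\eta-\one/K)$.
\end{proof}

\section{Proofs of Theorems~\ref{th:four} and~\ref{th:five}}\label{sec:designs}

Throughout, $D=K-1$ and $d_j=\dim W_j$.

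\subsection{At most three questions}

The condition $AW_j\subseteq W_j$ imposes $d_j(D-d_j)$ linear equations on $A$. Rigidity therefore requires
\begin{equation}\label{eq:count}
\textstyle D^2-1\le\sum_jd_j(D-d_j)\le qD^2/4 .
\end{equation}
For $q\le2$ this forces $K=2$, and for $q=3$ it forces $K\le3$. When $K=2$, every design is rigid. When $K=3$, the three questions ``is $Y=k$?'' give three distinct lines $W_j$ in a plane, and a map preserving three such lines is scalar. Theorem~\ref{th:four} now follows from Theorem~\ref{th:char} and Theorem~\ref{th:five}(a), which we prove next.

\subsection{Four questions: part (a)}\label{sec:layers}

We treat a layered version of \eqref{eq:four} that also serves for part (b). The classes are pairs $(v,i)\in[b]\times[N]$ with $b\ge3$, possibly together with some \emph{extra} classes. We call $v$ the layer. Let $\cR$ be the union of the even layers, and let $\cL$ contain all other classes. The questions are these.
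\begin{itemize}
\item $\pi_1$ has the cell $\cR$ and otherwise singletons, and $\pi_2$ has the cell $\cL$ and otherwise singletons.
\item $\pi_3$ pairs $(v,i)$ with $(v+1,i)$ for odd $v<b$, and $\pi_4$ does so for even $v<b$. Their other cells are singletons.
\end{itemize}
By Lemma~\ref{lem:split}, it suffices to study \emph{split} matrices $U$, those whose entries between $\cL$ and $\cR$ vanish in both directions. Let $U^{vw}$ be the $N\times N$ block with rows in layer $v$ and columns in layer $w$. It is zero unless $v$ and $w$ have the same parity.

Applying Lemma~\ref{lem:split}(i) to $\pi_3$ and $\pi_4$ gives
\[
\sum_{v,w<b}\|U^{vw}-U^{v+1,w+1}\|_F^2\le4\,\cE(U),\qquad
\sum_{w>1}\|U^{1w}\|_F^2+\sum_{w<b}\|U^{bw}\|_F^2\le2\,\cE(U).
\]
For the second inequality, note that $\pi_4$ leaves layer $1$ unpaired and pairs every other odd layer. Likewise, one of $\pi_3,\pi_4$ leaves layer $b$ unpaired and pairs every other layer with the parity of $b$.

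Every block diagonal above the main one begins with some $U^{1w}$, and every one below it ends with some $U^{bw}$. Telescoping along each diagonal and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:layers}
\sum_{v\ne w}\|U^{vw}\|_F^2+\sum_v\|U^{vv}-U^{11}\|_F^2\le6b^2\,\cE(U).
\end{equation}
The design \eqref{eq:four} is the case $b=K$, $N=1$, with no extra classes. There $U^{11}$ is a number, and Lemma~\ref{lem:split}(ii) gives $\lambda\ge1/(150K^2)$. \qed

\subsection{Five questions: part (b)}

We use Theorem~3 of \citet{kassabov}, in its equivalent form for Kazhdan constants (Section~1 of that paper). There are absolute constants $\ell$ and $c_0>0$ such that, for every $N$, there are explicit permutations $\sigma_1,\dots,\sigma_\ell$ of $[N]$ with the following property. In every unitary representation of the symmetric group, every vector $u$ satisfies
\[
\textstyle\max_s\|\sigma_su-u\|\ge c_0\dist(u,\text{invariant vectors}).
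\]
Let the group permute the rows and columns of $N\times N$ matrices simultaneously. The invariant matrices are spanned by $I$ and $\one\one^\top$, so every real matrix $V$ satisfies
\begin{equation}\label{eq:kazhdan}
c_0^2\min_{\alpha,\alpha'}\|V-\alpha I-\alpha'\one\one^\top\|_F^2\le\sum_{s=1}^\ell\sum_{i,i'}\big(V_{ii'}-V_{\sigma_s(i)\sigma_s(i')}\big)^2 .
\end{equation}

Set $b=2\ell+2$. If $K<2b^2$, use \eqref{eq:four} with one question repeated, and apply part (a). Otherwise let $N=\lfloor K/b\rfloor\ge2b$, and use the layered design, which has fewer than $b$ extra classes. Add a question $\pi_5$ that pairs
\begin{enumerate}
\item $(2s-1,i)$ with $(2s,\sigma_s(i))$, for $s\le\ell$ and $i\in[N]$;
\item $(b-1,i)$ with $(b,i)$, for $i\le N/2$;
\item the extra classes with distinct classes $(b,i)$ having $i>N/2$.
\end{enumerate}
Its other cells are singletons. Every pair has one class in $\cL$ and one in $\cR$.

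Let $U$ be split. Call an array \emph{small} if the sum of its squared entries is at most an absolute constant times $\cE(U)$. Since $b$ is absolute, \eqref{eq:layers} shows that the blocks $U^{vw}$ with $v\ne w$ are small, as are the differences $U^{vv}-U^{11}$. We now apply Lemma~\ref{lem:split}(i) to the three kinds of pairs.

The first kind makes the array $U^{2s-1,2s-1}_{ii'}-U^{2s,2s}_{\sigma_s(i)\sigma_s(i')}$ small for each $s$. By \eqref{eq:kazhdan}, $U^{11}-\alpha I-\alpha'\one\one^\top$ is small for some $\alpha,\alpha'$.

In layer $b-1$, the classes with $i>N/2$ are unpaired and those with $i'\le N/2$ are paired. The corresponding entries $U^{b-1,b-1}_{ii'}$ therefore form a small array. There are at least $N^2/5$ of them, all off the diagonal, so $\alpha'\one\one^\top$ is small. Hence $U-\alpha I$ is small on the rows and columns of the layered classes.

The extra classes are unpaired in $\pi_3$, while all layered classes are paired in it. So the entries with an extra row and a layered column form a small array. Finally, consider the entries $U_{kk'}$ with $k\in\cL$ and $k'$ extra. Those for which $\pi_5$ leaves $k$ unpaired form a small array. The others differ by a small array from $U_{r(k)r(k')}$, where $r(\cdot)$ denotes the partner under $\pi_5$. These partners are layered and $r$ is injective, so this last array differs by a small one from the corresponding entries of $\alpha I$.

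Thus all of $U-\alpha I$ is small, and Lemma~\ref{lem:split}(ii) gives $\lambda\ge c$. \qed

\subsection{The gap of any four questions: part (c)}

The argument applies to any four subspaces of $H$. All maps and orthogonal complements in this subsection are taken within $H$. Assume $\lambda>0$ and write $g=\sqrt\lambda$.

\paragraph{Dimensions.} The number $\nu=\sum_j(d_j-D/2)^2=D^2-\sum_jd_j(D-d_j)$ is a nonnegative integer, and $\nu\le1$ by \eqref{eq:count}. Suppose that $\nu=0$, so that $d_j=D/2\ge2$ for all $j$. If the subspaces are pairwise complementary, then $W_3$ and $W_4$ are graphs of isomorphisms $F_3,F_4:W_1\to W_2$. Choose a non-scalar map $T$ on $W_1$ that commutes with $F_3^{-1}F_4$. Then $T\oplus F_3TF_3^{-1}$ preserves all four subspaces, so the gap is zero. Such quadruples are dense and the gap is continuous, so it is zero whenever $\nu=0$. We conclude that $\nu=1$. In particular $d_j\ge D/2-1$, and $|d_i+d_j-D|\le1$ for $i\ne j$.

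Let $\cT_j$ be the space of maps that send $H$ into $W_j$ and vanish on $W_j$. Its elements have trace zero. The map $A\mapsto(Q_jAP_j)_j$ takes traceless maps to $\bigoplus_j\cT_j$, and by transposition its least singular value is $g$. Both spaces have dimension $D^2-1$, so its adjoint has the same least singular value. That is,
\begin{equation}\label{eq:riesz}
\textstyle\big\|\sum_jZ_j\big\|_F^2\ge g^2\sum_j\|Z_j\|_F^2\qquad\text{for all }Z_j\in\cT_j .
\end{equation}
In particular $g\le1$.

\paragraph{Angles.} Fix $i\ne j$, and take unit vectors $x_i\in W_i$, $y_i\perp W_i$, $x_j\in W_j$, $y_j\perp W_j$. Applying \eqref{eq:riesz} to $x_iy_i^\top$ and $-x_jy_j^\top$ gives
\[
\langle x_i,x_j\rangle\langle y_i,y_j\rangle\le1-g^2 .
\]
So $W_i\cap W_j$ and $(W_i+W_j)^\perp$ cannot both be nonzero. Their dimensions differ by at most one, and hence sum to at most one. A principal angle $\theta\in(0,\pi/2)$ between $W_i$ and $W_j$ is attained in a plane invariant under $Q_i$ and $Q_j$, and in that plane their complements meet at the same angle. Thus $\cos^2\theta\le1-g^2$, which gives
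\begin{equation}\label{eq:angle}
\dist(w,W_j)\ge g|w|\qquad\text{for }w\in W_i,\ w\perp W_i\cap W_j .
\end{equation}

Obtain $W_1'$ from $W_1$ by removing $W_1\cap W_2$ orthogonally and adding $(W_1+W_2)^\perp$. This changes at most one dimension, and $H=W_1'\oplus W_2$. Let $R$ be the projection onto $W_1'$ along $W_2$. By \eqref{eq:angle}, the least angle between these two spaces has sine at least $g$. Therefore $R$ and $I-R$ have operator norm at most $1/g$. Define $W_3'$ and the projection $S$ onto $W_3'$ along $W_4$ in the same way.

\paragraph{An approximate linear relation.} Expanding the products shows that the four maps
\[
Z_1=RS(I-R),\quad Z_2=-(I-R)SR,\quad Z_3=SR(I-S),\quad Z_4=-(I-S)RS
\]
sum to zero. We have $Z_2\in\cT_2$ and $Z_4\in\cT_4$. For $j=1,3$, the map $Z_j$ sends $H$ into $W_j'$ and vanishes on $W_j'$. It therefore differs from $Q_jZ_jP_j\in\cT_j$ by $0$, $Z_jee^\top$ or $ee^\top Z_j$, where $e$ is the unit vector removed or added. This difference has Frobenius norm at most $g^{-3}$. Now \eqref{eq:riesz} gives
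\begin{equation}\label{eq:upperZ}
g\|Z_2\|_F\le2g^{-3}.
\end{equation}

To bound $Z_2$ from below, consider the vectors $w\in W_1$ that satisfy, with $u=Sw$,
\[
w\in W_1',\quad w\perp W_1\cap W_4,\quad u\in W_3,\quad u\perp W_1\cap W_3,\quad u\in W_1+W_2 .
\]
Each requirement is at most one linear equation, so these vectors form a space of dimension at least $d_1-5\ge D/2-6$. Since $w-u\in W_4$, \eqref{eq:angle} gives $|u|\ge g|w|$. Using \eqref{eq:angle} again,
\[
|Z_2w|=|u-Ru|\ge\dist(u,W_1')\ge\dist(u,W_1)\ge g|u|\ge g^2|w| .
\]
Hence $\|Z_2\|_F^2\ge g^4(D/2-6)$. With \eqref{eq:upperZ} this gives $\lambda^6=g^{12}\le8/(D-12)=8/(K-13)$. \qed

\section{Proof of Theorem~\ref{th:learn}}\label{sec:learning}

Write $\kappa=1/(1-2\rho)$ and $\tau=\sum_j(K_j-1)$. Since $\bigcap_jW_j=\{0\}$, we have $\tau\ge K-1\ge K/2$. We need three further observations.

First, $G\succeq\lambda I$. For a unit vector $w\in H$, choose a unit vector $u\in H$ orthogonal to it. Then $\lambda\le\cE(wu^\top)\le w^\top Gw\le q$, and also $G\one=q\one$. Second, $\Ex\phi\phi^\top\preceq I$ implies
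\begin{equation}\label{eq:bessel}
\|\Ex[\psi(X)\phi(X)^\top]\|_F^2\le\Ex|\psi(X)|^2
\end{equation}
for every vector-valued $\psi$, by the Cauchy--Schwarz inequality in each row. Third, $\Ex zz^\top\preceq\diag(p)\preceq p_{\max}I$. Together with \eqref{eq:bessel}, this shows $\gamma\le1$.

We may therefore assume $6m\log(4qm/\beta)\le n$, since otherwise the claimed bound exceeds one for a suitable $C$. Define
\[
\hat r(B)=\min_Z\Big(\sum_j\|B_j\hat C_j-P_jZ\|_F^2\Big)^{1/2},\qquad
r(B)=\min_Z\Big(\sum_j\|B_jE_jM_j\Gamma-P_jZ\|_F^2\Big)^{1/2}.
\]
Both are distances to the same subspace. By Lemma~\ref{lem:conc}, with probability at least $1-\beta/2$ we have $|\hat r(B)-r(B)|\le\delta\|B\|_\col$ for all $B$. We work on this event.

\subsection{The decoder inverts the noise up to scale}

Let $M_j^+=M_j^\top(M_jM_j^\top)^{-1}$. Its columns are the uniform distributions on the cells, and $M_j^+M_j=P_j$, $M_jM_j^+=I$. Consider the decoder $B_j^\star=\Pi M_j^+E_j^{-1}$. It has $B_j^\star E_jM_j\Gamma=P_j\Gamma$, so $r(B^\star)=0$. By Lemma~\ref{lem:dominant}, $\|B^\star\|_\col\le\kappa$. Since $M_j\Pi M_j^+=I-(M_j\one/K)\one^\top$ and $\one^\top E_j^{-1}=\one^\top$, the same lemma gives
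\[
\textstyle\tau^\star:=\sum_j\tr(M_jB_j^\star)=\sum_j(\tr E_j^{-1}-1)\in[\tau,\kappa\tau].
\]
So $B^\star$ is feasible for \eqref{eq:program}, and $\hat r(\hat B)+\delta\|\hat B\|_\col\le2\delta\kappa$. It follows that
\begin{equation}\label{eq:basic}
\|\hat B\|_\col\le2\kappa,\qquad r(\hat B)\le2\delta\kappa .
\end{equation}

Put $T_j=\hat B_jE_jM_j\Pi$, $A=G^{-1}\sum_jT_j$ and $\epsilon=2\delta\kappa/\gamma$. Then $A=\Pi A\Pi$, and the normal equations show that the minimum defining $r(\hat B)$ is attained at $Z=A\Gamma$. By (A2) and \eqref{eq:basic},
\begin{equation}\label{eq:agree}
\textstyle\sum_j\|T_j-P_jA\|_F^2\le\epsilon^2/p_{\max}.
\end{equation}
Since $T_jQ_j=0$, multiplying on the right by $Q_j$ gives $\cE(A)\le\epsilon^2/p_{\max}$. Write $A=t\Pi+\Delta$ with $\tr\Delta=0$. Then $\cE(\Delta)=\cE(A)$, and the definition of the gap gives
\begin{equation}\label{eq:delta}
\|\Delta\|_F\le\epsilon/\sqrt{\lambda p_{\max}} .
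\end{equation}

\subsection{The scale is bounded below}

Let $\Delta_j=T_j-t\Pi P_j=(T_j-P_jA)+P_j\Delta$. By \eqref{eq:agree}, \eqref{eq:delta} and $p_{\max}\ge1/K$, we have $\|\Delta_j\|_F\le(1+\lambda^{-1/2})\epsilon\sqrt K$. Also $\hat B_jE_jM_j=T_j+u_j\one^\top$ for some $u_j\in H$. Multiplying on the right by $M_j^+E_j^{-1}$ gives
\[
\hat B_j=tB_j^\star+\Delta_jM_j^+E_j^{-1}+u_j\one^\top .
\]
Here $\tr(M_ju_j\one^\top)=\one^\top u_j=0$. The $K$ columns of $M_j^+E_j^{-1}M_j$ have norm at most $\kappa$, so
\[
|\tr(M_j\Delta_jM_j^+E_j^{-1})|\le\kappa\sqrt K\,\|\Delta_j\|_F .
\]
The constraint in \eqref{eq:program} now yields
\[
\tau\le t\tau^\star+q\kappa(1+\lambda^{-1/2})\epsilon K .
\]
If $q\kappa(1+\lambda^{-1/2})\epsilon>1/4$, the claimed bound again exceeds one for a suitable $C$, because $\kappa\epsilon=2\kappa^2\delta/\gamma$. Otherwise $t\tau^\star\ge\tau-K/4\ge\tau/2$, and so $t\ge1/(2\kappa)$.

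\subsection{The excess risk}

Condition on the sample of Step 1. Let $\hat J(f)$ be the objective in \eqref{eq:erm} and $J(f)$ its expectation. Let $\xi_j=\eta_j'-E_jM_j\eta$ and $\bar\xi_j=\xi_j-\Ex\xi_j(X)$. For question $j$ we have $\Ex[v\mid X]=E_jM_jz(X)+\bar\xi_j(X)$, so
\[
\textstyle J(f)=\Ex\big[tz(X)+\Delta z(X)+G^{-1}\sum_j\hat B_j\bar\xi_j(X)\big]_{f(X)} .
\]
By \eqref{eq:delta}, $\Ex|\Delta z|^2\le p_{\max}\|\Delta\|_F^2\le\epsilon^2/\lambda$. By (A1) and \eqref{eq:basic}, $\Ex|\hat B_j\bar\xi_j|^2\le\Ex|\hat B_j\xi_j|^2\le4\kappa^2\zeta^2$. Hence, for every $f$,
\[
\big|J(f)-t\,\Ex z_{f(X)}(X)\big|\le\epsilon/\sqrt\lambda+2q\kappa\zeta/\lambda=:\epsilon_1 .
\]

Each summand in \eqref{eq:erm} has absolute value at most $4\kappa/\lambda$, and it depends on $f$ only through one value of $f$. Apply symmetrization, the finite-class bound and the bounded differences inequality \citep[Section~3]{boucheron} to each question. With probability at least $1-\beta/2$,
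\[
\sup_{f\in\cF}|\hat J(f)-J(f)|\le\frac{4q\kappa}{\lambda}\left(2\sqrt{\frac{2\log(2s_\cF(n))}{n}}+\sqrt{\frac{2\log(2q/\beta)}{n}}\right)=:\epsilon_2 .
\]
Finally, $\Ex z_{f(X)}(X)=1-\err(f)-\Ex p_{f(X)}$. Since $\hat f$ maximizes $\hat J$ and $t\ge1/(2\kappa)$, every $f\in\cF$ satisfies
\[
\err(\hat f)-\err(f)\le4\kappa(\epsilon_1+\epsilon_2)+p_{\max}-p_{\min}.
\]
Substituting the values of $\epsilon$ and $\delta$, and using $\gamma\le1$, proves the theorem. \qed

\section{Technical results}\label{sec:technical}

\begin{lemma}[Reduction to split matrices]\label{lem:split}
Partition $[K]$ into nonempty sets $\cL$ and $\cR$. Call a matrix $U$ split if $U_{lr}=U_{rl}=0$ for all $l\in\cL$ and $r\in\cR$.
\begin{enumerate}
\item[(i)] Suppose that each cell of $\pi_j$ is a singleton or a pair $(l,r)\in\cL\times\cR$. Then every split $U$ satisfies
\[
\|P_jUQ_j\|_F^2=\frac14\sum_{\text{pairs }(l,r),\,(l',r')}(U_{ll'}-U_{rr'})^2+\frac12\sum_{k\text{ unpaired}}\ \sum_{k'\text{ paired}}U_{kk'}^2 .
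\]
\item[(ii)] Suppose that $q\le5$ and that $\pi_1,\pi_2$ are as in Appendix~\ref{sec:layers}. If $\Lambda\ge1$ and $\min_\alpha\|U-\alpha I\|_F^2\le\Lambda\,\cE(U)$ for every split $U$, then $\lambda\ge1/(25\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vectors $(e_l-e_r)/\sqrt2$ form an orthonormal basis of the range of $Q_j$. The vectors $(e_l+e_r)/\sqrt2$, together with $e_k$ for unpaired $k$, form one for the range of $P_j$. Summing the squared entries of $U$ between these bases gives the formula.

(ii) Let $A$ be admissible in \eqref{eq:gap}. Let $u_k$ be the mean of row $k$ of $A$ over the side that does not contain $k$. Write $A-u\one^\top=U+V$, where $U$ is split and $V$ holds the entries between the two sides. The rows of $V$ indexed by $\cL$ are rows of $P_1AQ_1$, and those indexed by $\cR$ are rows of $P_2AQ_2$. Thus $\|V\|_F^2\le\cE(A)$.

Since $\one^\top Q_j=0$, we have $\cE(A-u\one^\top)=\cE(A)$. The triangle inequality then gives $\cE(U)^{1/2}\le(1+\sqrt5)\,\cE(A)^{1/2}$. Let $\alpha$ attain the minimum for $U$. As $A$ is orthogonal to $\Pi$,
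\[
1=\|A\|_F\le\|A-\alpha\Pi\|_F=\|(U-\alpha I+V)\Pi\|_F\le\big((1+\sqrt5)\sqrt\Lambda+1\big)\cE(A)^{1/2}\le5\sqrt{\Lambda\,\cE(A)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dominant}
Let $E$ be a $k\times k$ column-stochastic matrix with diagonal entries at least $1-\rho>1/2$, and let $\kappa=1/(1-2\rho)$. Then $E$ is invertible, the columns of $E^{-1}$ have $\ell_1$ norm at most $\kappa$, and $k-1\le\tr E^{-1}-1\le\kappa(k-1)$.
\end{lemma}

\begin{proof}
The columns of $I-E$ have $\ell_1$ norm at most $2\rho$, so the Neumann series gives the first two claims. By Gershgorin's theorem, every eigenvalue $\mu$ satisfies $|\mu-(1-\rho)|\le\rho$. Hence $|\mu|\ge1-2\rho$ and $|\mu-1/2|\le1/2$, which give $1\le\mathrm{Re}(1/\mu)\le\kappa$. One eigenvalue equals one. Summing over the others proves the last claim.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
Assume (A1), (A2) and $6m\log(4qm/\beta)\le n$. With probability at least $1-\beta/2$, every decoder $B$ satisfies
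\[
\textstyle\sum_j\|B_j(\hat C_j-E_jM_j\Gamma)\|_F^2\le\delta^2\|B\|_\col^2 .
\]
\end{lemma}

\begin{proof}
Fix $j$ and let $C_j=\Ex\hat C_j=E_jM_j\Gamma+\Ex[\bar\xi_j\phi^\top]$, with $\bar\xi_j$ as in Appendix~\ref{sec:learning}. By \eqref{eq:bessel} and (A1),
\[
\|B_j(C_j-E_jM_j\Gamma)\|_F\le(\Ex|B_j\bar\xi_j|^2)^{1/2}\le\zeta\|B\|_\col .
\]

Let $\Omega=\diag(\Ex\eta_j'(X))+I/K$ and $w=\Omega^{-1/2}v$. Then $\tr\Omega\le2$, $|w|^2\le2K\le2m$ and $\Ex ww^\top\preceq2I$. The centered matrix $S=w\phi^\top-\Ex w\phi^\top$ therefore satisfies, in operator norm,
\[
\|S\|\le3m,\qquad\|\Ex SS^\top\|\le2m,\qquad\|\Ex S^\top S\|\le2m .
\]
We use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}. For i.i.d.\ centered $k_1\times k_2$ matrices with norm at most $L$ and both second moments of norm at most $\sigma^2$, the average of $n$ copies has norm above $\omega$ with probability at most
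\[
(k_1+k_2)\exp\{-n\omega^2/(2\sigma^2+2L\omega/3)\}.
\]
Take $\omega=\sqrt{6m\log(4qm/\beta)/n}\le1$. Then $\|\Omega^{-1/2}(\hat C_j-C_j)\|\le\omega$, except with probability at most $2m\exp\{-n\omega^2/(6m)\}=\beta/(2q)$. On this event, for all $B$,
\[
\|B_j(\hat C_j-C_j)\|_F\le\|B_j\Omega^{1/2}\|_F\,\omega\le\sqrt2\,\omega\|B\|_\col\le4\sqrt{m\log(4qm/\beta)/n}\;\|B\|_\col .
\]
Adding the two bounds and taking a union over $j$ completes the proof.
\end{proof}

\end{document}
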